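# Multiple Intentions without Behavioral Cloning: The Minimax Rate of Truly Batch Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ experts, each of which optimizes one of $k$ unknown linear rewards and provides $n$ trajectories. Their labels, policies and dynamics are unknown, and experts with the same reward may differ in both policy and dynamics. We determine how accurately the rewards can be recovered, up to scale, in finite-horizon problems with $S$ states. We assume that every policy is a stationary point of its return, that the rewards are separated, and that each reward is identified by the policy gradients of a constant fraction of the experts. Fix $k$, the horizon, the number of features and sufficiently small constants in these assumptions. Then the minimax squared error is of order one if $n<4k$, and of order
$$\min\Big\{1,\ \frac{1}{m\min\{\rho,\rho^k\}}\Big\},\qquad \rho=n\min\{1,n/S\}^6,$$
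if $n\ge 4k$. Thus $4k$ trajectories per expert are necessary and sufficient for consistent recovery as $m$ grows. Labelling individual experts requires order $S^{6/7}$ trajectories each, and below that scale the number of experts needed grows as $(S^6/n^7)^k$. The rate is attained by an algorithm that never estimates a policy. The lower bounds hold with two actions, two steps and globally optimal experts.

## 1 Introduction

Inverse Reinforcement Learning (IRL, Ng and Russell, 2000) explains demonstrated behavior by a reward function. When the demonstrations come from a population, such as drivers or users of a platform, there may be several rewards, or *intentions*, and we do not know who follows which (Babeş-Vroman et al., 2011). Grouping similar behaviors does not solve this problem, because experts with the same intention can act very differently.

Ramponi et al. (2020) proposed a solution that needs neither a model nor interaction with the environment. Their method clones each expert's policy, estimates the Jacobian of its feature expectations, and clusters the experts by the null spaces of these Jacobians. Their finite-sample guarantee concerns one expert. It also assumes an unbiased Jacobian estimate, which is obtained by knowing the expert's policy. This leaves open the question behind the method: *when can several intentions be recovered from trajectories alone?* The question matters most when there are many experts, each observed too briefly to be cloned.

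In this paper, we answer it for finite state spaces, with upper and lower bounds that match simultaneously in $m$, $n$ and $S$. The table summarizes the results for $k\ge2$, under the assumptions of Section 2. Constants depend on $k$, the horizon, the number of features and the parameters of those assumptions.

| Trajectories per expert | Experts needed for a small error $\varepsilon$ (and at least $k$) | Labelling single experts |
|---|---|---|
| $n<4k$ | no number suffices | |
| $4k\le n\ll S^{6/7}$ | $\varepsilon^{-2}(S^6/n^7)^k$ | constant error |
| $S^{6/7}\ll n\le S$ | $\varepsilon^{-2}S^6/n^7$ | error $O(S^6/n^7)$ |
| $n\ge\max\{S,4k\}$ | $\varepsilon^{-2}/n$ | error $O(1/n)$ |

The three stages of the usual pipeline therefore become feasible in reverse order. The intentions can be learned with $4k$ trajectories per expert. The experts can be clustered with about $S^{6/7}$. Cloning a general policy requires visiting its states, which takes order $S$.

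The paper is organized as follows. Section 2 defines the problem. Section 3 extracts gradient information from an expert whose policy is unknown. Section 4 pools this information over unlabelled experts and gives the upper bounds, and Section 5 gives the lower bounds. Section 6 discusses related work. All proofs are in Appendix A.

## 2 Preliminaries

**Experts.** An expert consists of a Markov Decision Process (MDP) without reward and a Markov policy $\pi=(\pi_h)_{h\le H}$. The MDP has horizon $H$, state space $\{1,\dots,S\}$ and action space $\mathcal A$. Its initial distribution and transition kernels are arbitrary. Rewards have the form $\omega^\top\phi_h(s,a)$, with known features $\phi_h(s,a)\in\mathbb R^q$, where $q\ge2$ and $\|\phi_h\|\le1$. We write
$$G_h=\sum_{l\ge h}\phi_l(s_l,a_l),\qquad \mu_h(s)=\Pr(s_h=s).$$
Unmarked norms are Euclidean or operator norms.

**Policy gradients.** Fix a known statistic $T:\mathcal A\to\mathbb R^p$ with $\|T\|\le1$. We embed $\pi$ in the family $\pi_{\theta,h}(da|s)\propto e^{\theta_{h,s}^\top T(a)}\pi_h(da|s)$. For finite $\mathcal A$ and one-hot $T$, this is the tabular softmax family. For bounded continuous actions and $T(a)$ proportional to $a$, it covers truncated Gaussian policies with a free location in each state.

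By the policy gradient theorem, block $(h,s)$ of the Jacobian of $\psi(\theta)=\mathbb E_\theta[G_1]$ at $\theta=0$ is $\mu_h(s)\Gamma_h(s)$, where
$$\Gamma_h(s)=\operatorname{Cov}\big(T(a_h),G_h\mid s_h=s\big)\in\mathbb R^{p\times q}.$$
We set $\Gamma_h(s)=0$ if $\mu_h(s)=0$. For a unit vector $\omega$, let $\Pi_\omega=I-\omega\omega^\top$.

**Definition 2.1.** An expert is *stationary* for $\omega$ if $\Gamma_h(s)\omega=0$ for all $h,s$. It is *$\lambda$-informative* if, in addition,
$$\Lambda:=\sum_{h,s}\mu_h(s)\Gamma_h(s)^\top\Gamma_h(s)\succeq\lambda\Pi_\omega .$$

Stationarity is the condition on which gradient-based IRL rests (Pirotta and Restelli, 2016), and every optimal policy satisfies it. Informativeness is a quantitative form of the assumption of Ramponi et al. (2020) that the Jacobian has rank $q-1$. It requires the expert to randomize.

**Populations.** Stationarity determines weights only up to a nonzero factor. We therefore use unit vectors and the metric
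$$\delta(u,v)=\|uu^\top-vv^\top\|=\|\Pi_uv\|,$$
the sine of the angle between two lines. If the weights are known to be nonnegative, their sign is determined too. For $k$-tuples, $\operatorname{dist}(V,\Omega)$ is the minimum over permutations $\varsigma$ of $\max_j\delta(v_{\varsigma(j)},\omega_j)$.

**Definition 2.2.** Let $\lambda>0$ and $\Delta,\alpha\in(0,1]$. The class $\mathcal C_k(\lambda,\Delta,\alpha)$ consists of the populations of $m$ experts, with intentions $\Omega=(\omega_1,\dots,\omega_k)$ and labels $z_i\in\{1,\dots,k\}$, such that:

1. expert $i$ is stationary for $\omega_{z_i}$;
2. $\delta(\omega_j,\omega_l)\ge\Delta$ for $j\ne l$;
3. for each $j$, at least $\alpha m$ experts have label $j$ and are $\lambda$-informative.

We observe $n$ trajectories from each expert, all independent, and we know which trajectories belong to the same expert. Throughout,
$$\rho=n\min\{1,n/S\}^6,\qquad \gamma=\min\{1,\sqrt\rho\},\qquad\sigma=\min\{1,1/\sqrt\rho\},$$
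$$\nu_k=m\min\{\rho,\rho^k\}=m\gamma^{2k}/\sigma^2 .$$
In Sections 3 and 4 and their proofs, $c,C>0$ denote constants that depend only on $(k,q,H,\lambda,\Delta,\alpha)$.

## 3 Gradient Information without the Policy

Consider one expert, stationary for $\omega$, and a block of $b\ge4$ of its trajectories. For each $(h,s)$, list the trajectories with $s_h=s$ in their original order. Cut the list into quadruples and discard the remainder. For a quadruple with values $(T_t,G_t)_{t\le4}$ of $(T(a_h),G_h)$, form the symmetric part of
$$\tfrac14\,\langle T_1-T_2,\,T_3-T_4\rangle\,(G_1-G_2)(G_3-G_4)^\top.\tag{1}$$
Its conditional expectation is $\Gamma_h(s)^\top\Gamma_h(s)$, whatever the policy is. Let $X$ be $\sigma/\sqrt b$ times the sum of these matrices over all steps, states and quadruples.

**Lemma 3.1.** *Let $\max\{4,n/(8k)\}\le b\le n$ and $M=\mathbb E X$. Then $M\succeq0$, $M\omega=0$ and $\mathbb E\|X-M\|^6\le C\sigma^6$. If the expert is $\lambda$-informative, then $M\succeq c\gamma\Pi_\omega$.*

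We will multiply $k$ such matrices. The obstacle is that $\|M\|$ can be of order $\sqrt n$ while the smallest nonzero eigenvalue of $M$ is only of order $\gamma$. The large eigenvalues would then amplify the noise of the other factors, so we remove them first. From four independent copies $X_0,\dots,X_3$ of $X$, define
$$B=X_0(I+X_0^2)^{-1},\qquad Y=X_1B^2X_2+(I-X_1B)X_3(I-BX_2),\tag{2}$$
and let $\bar Y=\mathbb E[Y\mid X_0]$.

**Lemma 3.2.** *Under the assumptions of Lemma 3.1, $\bar Y$ is symmetric, $\bar Y\succeq0$ and $\bar Y\omega=0$. Moreover,*
$$\|\bar Y\|\le5(1+\|X_0-M\|)^3,\qquad \mathbb E\|Y-\bar Y\|^2\le C\sigma^2 .$$
*If the expert is $\lambda$-informative, then $\bar Y\succeq c\gamma\Pi_\omega$ almost surely.*

The null vector is preserved exactly, however inaccurate $X_0$ is. This is what allows averaging over arbitrarily many experts without accumulating bias.

## 4 Recovering Multiple Intentions

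Let $\mathcal V_k$ be the space of symmetric tensors in $(\mathbb R^q)^{\otimes k}$, and let $P$ be the orthogonal projector onto it. We identify $f\in\mathcal V_k$ with the polynomial $f(x)=\langle f,x^{\otimes k}\rangle$. For a tuple $V$ of unit vectors, let
$$f_V=P(v_1\otimes\dots\otimes v_k),\qquad f_V^\circ=f_V/\|f_V\|,$$
so that $f_V(x)=\prod_jv_j^\top x$. As in Generalized PCA (Vidal et al., 2005), we estimate the product $f_\Omega^\circ$, which requires no labels, and then factor it.

**Algorithm 1** (input: the trajectories, $S$, and $k\le n/4$).

1. For each expert $i$, compute independent matrices $Y_{i,1},\dots,Y_{i,k}$.
   - If $n\ge16k$, use (2) with $4k$ disjoint blocks of size $b=\lfloor n/(4k)\rfloor$.
   - If $n<16k$, use $k$ disjoint blocks of size $b=4$ and take $Y=X$.
2. Form the operator $\widehat K=\frac1m\sum_iP(Y_{i,1}\otimes\dots\otimes Y_{i,k})P$ on $\mathcal V_k$.
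3. Let $\hat f$ be a unit vector of $\mathcal V_k$ that minimizes $\|\widehat Kf\|$.
4. Return a tuple $\widehat\Omega$ that minimizes $\|\hat f-f_V^\circ\|$ over $V$, and labels $\hat z_i\in\arg\min_j\hat\omega_j^\top Y_{i,1}\hat\omega_j$.

### 4.1 Theoretical Analysis

**Theorem 4.1.** *If $n\ge4k$, then for every population in $\mathcal C_k(\lambda,\Delta,\alpha)$,*
$$\mathbb E\big[\operatorname{dist}(\widehat\Omega,\Omega)^2\big]\le\frac{C}{m\min\{\rho,\rho^k\}} .$$

The constant does not depend on the action space or on $p$, and the algorithm does not need $\lambda$, $\Delta$ or $\alpha$. The same statistics also cluster the experts and select the number of intentions.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, order $\widehat\Omega$ by an optimal matching with $\Omega$. Then $\Pr(\hat z_i\ne z_i)\le C/\rho$ for every $\lambda$-informative expert $i$.*

**Corollary 4.2.** *Let $\widehat K_l$ be the operator of step 2 computed with $l$ in place of $k$. Let $\hat k$ be the smallest $l\le n/4$ for which the least singular value of $\widehat K_l$ is at most $\gamma^l\nu_l^{-1/4}$, and set $\hat k=0$ if there is none. Under the assumptions of Theorem 4.1, $\Pr(\hat k\ne k)\le C\nu_k^{-1/2}$.*

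## 5 Lower Bounds

In this section $H=2$, $\mathcal A=\{-1,1\}$, $T(a)=a$ and $S\ge4q$. Longer horizons are covered by appending steps with zero features. We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit.

**The environments.** In an initial state, the expert takes an action $a$ and receives an outcome $g\in\{1,\mathrm i,-1,-\mathrm i\}$. A positive joint law of $(a,g)$ specifies both the policy and the transition probabilities of that state.

The second state is $(g,j)$, where $j$ is independent and uniform on $\{3,\dots,q\}$. There the expert takes a uniformly random action $a'$. The features are $\phi_1=0$ and
$$\phi_2((g,j),a')=\tfrac12(\operatorname{Re}g,\operatorname{Im}g,0,\dots,0)^\top+\tfrac12a'e_j .$$
For $q=2$, the index $j$ and the last term are omitted. The intentions will have the form
$$\omega(\vartheta)=(-\sin\vartheta,\cos\vartheta,0,\dots,0)^\top.$$

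An initial state is *blank* if $(a,g)$ is uniform. It is *$\vartheta$-active* if, for some $\zeta\in\mathbb C$ with $|\zeta|=1$ and some $\xi\in\{-1,1\}$, the law of $(a,g)$ is
$$P_{\vartheta,\zeta,\xi}(a,g)=\frac18\Big[1+\frac a2\operatorname{Re}\zeta+\frac\xi4\operatorname{Re}\Big(e^{\mathrm i\vartheta}\bar g\big(\zeta+\tfrac a4\zeta^2\big)\Big)\Big]\in\Big[\frac3{128},\frac14\Big].\tag{3}$$

**Lemma 5.1.** *An expert whose initial states are all blank or $\vartheta$-active is globally optimal for $\omega(\vartheta)$. If the active states have total probability at least $1/2$, it is $\lambda$-informative for every $\lambda\le2^{-13}/q$.*

In (3), the same phase $\zeta$ drives the policy and the dynamics. When this phase is unknown, the two conceal each other. Let $L^N_\vartheta$ be the law of $N$ visits to an active state, averaged over independent uniform $\zeta$ and $\xi$.

**Lemma 5.2.** *There are functions $\ell_r^N$, not depending on $\vartheta$, with $|\ell_r^N|\le4^{-N}$ and*
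$$L_\vartheta^N=\sum_{|r|\le N/4}e^{2\mathrm ir\vartheta}\,\ell_r^N .$$

Each harmonic of the intention thus costs four visits, and $k$ equally spaced intentions cancel the first $k-1$ harmonics. Let
$$\Omega_{k,\varepsilon}=\big(\omega(\varepsilon+\pi j/k)\big)_{j=0}^{k-1}.$$

**Theorem 5.1.** *Let $n<4k$. For each $k'\ge k$ and $\varepsilon\in\mathbb R$, there is a distribution over globally optimal, $(2^{-13}/q)$-informative experts whose intention is uniform on $\Omega_{k',\varepsilon}$. These distributions can be chosen so that the law of an expert's $n$ trajectories does not depend on $(k',\varepsilon)$.*

Below $4k$ trajectories, even infinitely many experts therefore determine neither the intentions nor their number. The next theorem shows that the rate of Theorem 4.1 cannot be improved.

**Theorem 5.2.** *Let $m\ge k$, $S\ge 4q$, $\lambda\le2^{-13}/q$, $\Delta\le\sin\frac\pi{2k}$ and $\alpha\le\frac1{4k}$. There is $c>0$, depending only on $k$, such that every estimator satisfies*
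$$\sup_{\mathcal C_k(\lambda,\Delta,\alpha)}\mathbb E\big[\operatorname{dist}(\widehat\Omega,\Omega)^2\big]\ge\begin{cases}c&\text{if }n<4k,\\[2pt] c\min\Big\{1,\dfrac1{m\min\{\rho,\rho^k\}}\Big\}&\text{if }n\ge4k.\end{cases}$$
*This remains true if the supremum is restricted to globally optimal experts.*

**Theorem 5.3.** *Under the assumptions of Theorem 5.2, let $k\ge2$ and $m\ge64k^2$. There is $\rho_0>0$, depending only on $k$, such that the following holds when $\rho\le\rho_0$. For every labelling rule, even one that is given $\Omega$, there is a population in $\mathcal C_k(\lambda,\Delta,\alpha)$ in which the expected fraction of experts that are both $\lambda$-informative and mislabelled is at least $1/4$.*

**Bound Discussion.** The quantity $\rho$ measures the information supplied by one expert. If $\rho\ge1$, the minimax error is of order $1/(m\rho)$ for every fixed $k$. If $\rho<1$, it must be raised to the power $k$. With $n=4k$, for instance, error $\varepsilon$ requires order $S^{6k}/\varepsilon^2$ experts.

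The lower bounds use the freedom of experts to face different environments. Equivalently, the experts may start in different regions of one large unknown MDP. The upper bounds also cover a shared MDP with $S$ states, but we do not claim that they are optimal there.

Nonnegative weights do not make the problem easier. The intentions used in Theorem 5.2 lie in a planar cone of opening at most $\pi-\pi/(2k)$. A linear change of features that depends only on $k$ maps this cone into the positive orthant and changes only the constants.

## 6 Related Works

**Gradient-based IRL.** The null-space formulation is due to Pirotta and Restelli (2016). For one expert with $d$ policy parameters, Theorem 4.2 of Ramponi et al. (2020) gives an error of order $\sqrt{dq\|\Sigma\|/(s^2n)}$. Here $\Sigma/n$ is the known covariance of an unbiased Jacobian estimate, and $s$ is the smallest nonzero singular value of the Jacobian. Their multiple-intention method uses expectation-maximization and has no corresponding guarantee. In our setting, each new expert brings its own nuisance parameters, as in the incidental parameter problem of Neyman and Scott (1948).

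**Other guarantees.** For one entropy-regularized expert, Schlaginhaufen and Kamgarpour (2026) prove fast rates, and van der Laan et al. (2025) develop efficient inference from estimates of the policy and the dynamics. Tran et al. (2026) share low-rank reward structure across tasks. Likelihood-based mixtures attach a policy to each mixture component (Babeş-Vroman et al., 2011; Choi and Kim, 2012), and Zhu et al. (2026) study the identifiability of such mixtures. Kausik et al. (2023) cluster trajectories by their dynamics. In our problem, a cluster determines neither a policy nor a transition model.

**Grouped samples.** Vandermeulen and Scott (2015) show that $2k-1$ observations per group are necessary and sufficient to identify a mixture of $k$ arbitrary distributions. Their result does not apply here, since an intention is compatible with infinitely many trajectory distributions.

**Techniques.** Representing a union of hyperplanes by a product of linear forms is the idea of Vidal et al. (2005). The use of four visits to a state, the masking of rare states by frequent ones, and the exponent $6/7$ come from conditional independence testing (Canonne et al., 2018). For $k=1$ our analysis is close to theirs. Sample complexities governed by the first informative moment also arise in multireference alignment (Perry et al., 2019). To our knowledge, the threshold $4k$ and the joint rate for $k\ge2$ are new. They rest on the preconditioning (2) and on the coupled family (3), which controls all harmonics at once.

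## 7 Conclusions

We determined the minimax rate for recovering $k$ intentions from stationary experts with unknown, heterogeneous policies and dynamics on a finite state space. Neither cloning nor clustering is a prerequisite for learning the intentions, but having fewer than $S^{6/7}$ trajectories per expert costs a factor $(S^6/n^7)^k$ in the number of experts. We have not optimized the dependence of the constants on $k$, $q$, $H$ and $\lambda$. Entropy-regularized experts, and the optimal rate when all experts share one small MDP, are left for future work.

## A Proofs and Derivations

### A.1 Proofs of Section 3

**Proof of Lemma 3.1.** Fix $h$ and condition on the states of the $b$ trajectories at step $h$. Let $N_{h,s}$ be the number of visits to $s$. The pairs $(T(a_h),G_h)$ of different trajectories are conditionally independent. For two visits to $s$, the matrix $\frac12(T_1-T_2)(G_1-G_2)^\top$ has mean $\Gamma_h(s)$.

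The contribution of step $h$ to the unnormalized sum therefore consists of at most $b/4$ conditionally independent matrices of norm at most $4H^2$. Its conditional mean is
$$\sum_s\lfloor N_{h,s}/4\rfloor\,\Gamma_h(s)^\top\Gamma_h(s).\tag{4}$$
This proves $M\succeq0$ and $M\omega=0$.

Since $\|\Gamma_h(s)\|\le H$, changing one state changes (4) by at most $2H^2$. Apply Hoeffding's inequality to each entry of the conditional fluctuation, and McDiarmid's inequality to each entry of (4). Both are sub-Gaussian at scale $C\sqrt b$. Summing over $h$ and multiplying by $\sigma/\sqrt b$ gives $\mathbb E\|X-M\|^6\le C\sigma^6$.

For the last claim, let $N\sim\operatorname{Bin}(b,u)$. Then
$$\mathbb E\lfloor N/4\rfloor\ge\tfrac17\mathbb E[N\mathbf 1_{N\ge4}]=\tfrac17\,bu\Pr(\operatorname{Bin}(b-1,u)\ge3)\ge7^{-4}\,bu\min\{1,bu\}^3 .$$
For the last inequality, we split the $b-1$ trials into three groups of size at least $b/6$. Each group contains a success with probability at least $1-e^{-bu/6}\ge\min\{1,bu\}/7$.

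The pairs $(h,s)$ with $\mu_h(s)<\lambda/(2H^3S)$ contribute to $\Lambda$ a positive semidefinite matrix that annihilates $\omega$ and has norm at most $\lambda/2$. If the expert is informative, the remaining pairs thus contribute at least $\frac\lambda2\Pi_\omega$. It follows that
$$M\succeq c\,\sigma\sqrt b\,\min\{1,b/S\}^3\,\Pi_\omega\succeq c'\sigma\sqrt\rho\,\Pi_\omega=c'\gamma\Pi_\omega,$$
where we used $b\ge n/(8k)$. ∎

**Proof of Lemma 3.2.** Let $D=I-BM$. The matrices $B$ and $M$ are symmetric, so independence gives
$$\bar Y=(BM)^\top(BM)+D^\top MD .$$
This matrix is positive semidefinite and annihilates $\omega$. Suppose that $M\succeq c\gamma\Pi_\omega$, with $c\le1$. Setting $y=BMx$, we obtain
$$x^\top\bar Yx=\|y\|^2+(x-y)^\top M(x-y)\ge c\gamma\big(\|\Pi_\omega y\|^2+\|\Pi_\omega(x-y)\|^2\big)\ge\tfrac{c\gamma}2\|\Pi_\omega x\|^2 .$$

Now write $E_j=X_j-M$ and $e=1+\|E_0\|$. The spectral theorem gives $\|B\|\le\frac12$, $\|BX_0\|\le1$ and $X_0-X_0BX_0=B$. Hence $\|BM\|\le e$ and $\|D\|\le2e$. Moreover,
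$$MD=B-E_0+E_0BX_0+X_0BE_0-E_0BE_0$$
has norm at most $2e^2$. Thus $\|\bar Y\|\le e^2+4e^3\le5e^3$.

Finally, expand
$$Y=(MB+E_1B)(BM+BE_2)+(D^\top-E_1B)(M+E_3)(D-BE_2).$$
The terms containing none of $E_1,E_2,E_3$ sum to $\bar Y$. In every other term, each of $E_1,E_2,E_3$ occurs at most once, and each explicit factor $M$ is adjacent to a factor $B$. The norm of such a term is at most $Ce^2$ times the product of the norms of its factors $E_j$. Independence, Lemma 3.1 and $\sigma\le1$ give $\mathbb E\|Y-\bar Y\|^2\le C\sigma^2$. ∎

### A.2 Proofs of Section 4

**Lemma A.1.** *Let $\Omega$ be $\Delta$-separated, and let $A_l=\sum_{j=1}^kP\,\Pi_{\omega_j}^{\otimes l}P$ act on $\mathcal V_l$. Then*
$$A_k\succeq c\,(I-f_\Omega^\circ f_\Omega^{\circ\top}),\qquad A_l\succeq cI\quad\text{for }1\le l<k .$$

*Proof.* We have $\langle f,A_lf\rangle=\sum_j\|\Pi_{\omega_j}^{\otimes l}f\|^2$, and the tensor $\Pi_{\omega_j}^{\otimes l}f$ represents the polynomial $f(\Pi_{\omega_j}x)$. So $f\in\ker A_l$ if and only if $f$ vanishes on all $k$ hyperplanes $\omega_j^\perp$. These hyperplanes are distinct, so this is equivalent to divisibility by $\prod_j\omega_j^\top x$.

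The kernel is therefore trivial for $l<k$, and spanned by $f_\Omega$ for $l=k$. The eigenvalues of $A_l$ are continuous in $\Omega$, and the set of $\Delta$-separated tuples is compact. ∎

**Lemma A.2.** *If $\Omega$ is $\Delta$-separated and $V$ is any $k$-tuple of unit vectors, then $\operatorname{dist}(V,\Omega)\le C\|f_V^\circ-f_\Omega^\circ\|$.*

*Proof.* A product of nonzero linear forms is nonzero. By compactness, there is thus $c>0$ such that for all $u_1,\dots,u_k\in\mathbb R^{q-1}$, some unit vector $x$ satisfies $\prod_j|u_j^\top x|\ge c\prod_j\|u_j\|$.

Put $e=\|f_V^\circ-f_\Omega^\circ\|$. A unit vector $x\perp v_l$ satisfies $f_V^\circ(x)=0$. Since $\|f_\Omega\|\le1$, we get $\prod_j|\omega_j^\top x|\le|f_\Omega^\circ(x)|\le e$. Applying the first observation in $v_l^\perp$, and then exchanging the roles of $V$ and $\Omega$, yields
$$\prod_j\delta(\omega_j,v_l)\le e/c\quad\text{for all }l,\qquad\prod_l\delta(\omega_j,v_l)\le e/c\quad\text{for all }j .$$

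If $e/c\ge(\Delta/2)^k$, the claim follows from $\operatorname{dist}\le1$. Otherwise, the second inequality gives, for each $j$, an index $l(j)$ with $\delta(\omega_j,v_{l(j)})<\Delta/2$. By separation, $j\mapsto l(j)$ is a bijection, and $\delta(\omega_{j'},v_{l(j)})>\Delta/2$ for $j'\ne j$. The first inequality then gives $\delta(\omega_j,v_{l(j)})\le(2/\Delta)^{k-1}e/c$. ∎

**Proof of Theorem 4.1.** If $n<16k$, set $\bar Y=M$, which has norm at most $4H^3$ because $b=4$. In both cases of step 1, the pairs $(Y_{i,l},\bar Y_{i,l})$ are independent. By Lemmas 3.1 and 3.2, they satisfy
$$\mathbb E\|\bar Y_{i,l}\|^2\le C,\qquad\mathbb E\|Y_{i,l}-\bar Y_{i,l}\|^2\le C\sigma^2 .$$
Define
$$\bar K=\frac1m\sum_iP(\bar Y_{i,1}\otimes\dots\otimes\bar Y_{i,k})P,\qquad\beta=\|\widehat K-\bar K\| .$$

The differences $\bigotimes_lY_{i,l}-\bigotimes_l\bar Y_{i,l}$ are centered and independent over $i$. Replacing the factors one at a time shows that each has expected squared Frobenius norm at most $C\sigma^2$. Hence
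$$\mathbb E\beta^2\le C\sigma^2/m=C\gamma^{2k}/\nu_k.\tag{5}$$

The tensor $f_\Omega$ is an average of tensor products, each containing $\omega_{z_i}$ in some position. Every $\bar Y_{i,l}$ annihilates $\omega_{z_i}$, so $\bar Kf_\Omega=0$.

All summands of $\bar K$ are positive semidefinite, and tensor products preserve the semidefinite order on such matrices. Keeping only the informative experts and using Lemma A.1, we have
$$\bar K\succeq\alpha(c\gamma)^kA_k\succeq c'\gamma^k(I-f_\Omega^\circ f_\Omega^{\circ\top}).\tag{6}$$

Let $\hat f_\perp$ be the component of $\hat f$ orthogonal to $f_\Omega^\circ$. Then
$$c'\gamma^k\|\hat f_\perp\|\le\|\bar K\hat f\|\le\|\widehat K\hat f\|+\beta\le\|\widehat Kf_\Omega^\circ\|+\beta\le2\beta,$$
where the third inequality is the definition of $\hat f$.

After changing the sign of $\omega_1$ if necessary, $\|\hat f-f_\Omega^\circ\|\le\sqrt2\|\hat f_\perp\|$. By step 4, $\|f_{\widehat\Omega}^\circ-f_\Omega^\circ\|\le2\|\hat f-f_\Omega^\circ\|$. Lemma A.2 now gives $\operatorname{dist}(\widehat\Omega,\Omega)\le C\beta/\gamma^k$, and (5) concludes the proof. ∎

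**Proof of Corollary 4.1.** The claim is trivial for $\rho\le16k$. Otherwise $n>16k$, $\gamma=1$ and $\sigma^2=1/\rho$. Write $Y=Y_{i,1}$. For a constant $t\in(0,\Delta)$, consider the event
$$\operatorname{dist}(\widehat\Omega,\Omega)\le t,\qquad\|X_0-M\|\le1,\qquad\|Y-\bar Y\|\le t .$$
On this event, $\|\bar Y\|\le40$, so the correct label has score at most $40t^2+t$. Every other label has score at least $c(\Delta-t)^2-t$. For $t$ small enough, the correct label wins.

By Markov's inequality, Theorem 4.1 and Lemmas 3.1 and 3.2, the event fails with probability at most $C/\rho$. ∎

**Proof of Corollary 4.2.** For $l\le k$, define $\bar K_l$ and $\beta_l$ as above. The proof of (5) gives $\mathbb E\beta_l^2\le C\gamma^{2l}/\nu_l$.

Since $\bar K_k$ is singular, the criterion fails at $l=k$ only if $\beta_k>\gamma^k\nu_k^{-1/4}$. This has probability at most $C\nu_k^{-1/2}$.

For $l<k$, Lemma A.1 and the argument for (6) give $\bar K_l\succeq c\gamma^lI$. Also $\nu_l\ge\nu_k$. We may assume $\nu_k^{-1/4}\le\min\{c/2,1\}$, since otherwise the claim is trivial. The criterion can then hold at $l$ only if $\beta_l\ge c\gamma^l/2$, which has probability at most $C/\nu_k$. A union bound finishes the proof. ∎

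### A.3 Proofs of Section 5

In this subsection, $c$ and $C$ depend only on $k$. The variables $(j,a')$ are independent of everything else and have a fixed law, so we omit them from the data.

**Proof of Lemma 5.1.** For $w\in\mathbb C$, we have $\sum_gg\operatorname{Re}(w\bar g)=2w$. Under (3), therefore,
$$\mathbb Ea=\frac{\zeta+\bar\zeta}4,\qquad\mathbb Eg=\frac{\xi e^{\mathrm i\vartheta}\zeta}8,\qquad\mathbb E[ag]=\frac{\xi e^{\mathrm i\vartheta}\zeta^2}{32},$$
and so
$$\operatorname{Cov}(a,g)=-\frac{\xi e^{\mathrm i\vartheta}}{32}.$$
This vector is orthogonal to $\omega(\vartheta)$. In a blank state the covariance is zero. In either case, the two actions have the same value under $\omega(\vartheta)$. The second action does not affect the reward, so the expert is optimal.

Let $u=(\cos\vartheta,\sin\vartheta,0,\dots,0)^\top$. Then $\Gamma_1(s)=\pm u^\top/64$ in active states, and $\Gamma_2((g,j))=e_j^\top/2$. Thus
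$$\Lambda=2^{-12}\mu_1(\text{active})\,uu^\top+\sum_{j=3}^q\frac{e_je_j^\top}{4(q-2)},$$
with the sum absent for $q=2$. The claim follows. ∎

**Proof of Lemma 5.2.** Using $\bar\zeta=\zeta^{-1}$, write (3) as
$$A_0+\xi e^{\mathrm i\vartheta}A_++\xi e^{-\mathrm i\vartheta}A_- .$$
The coefficients are Laurent polynomials in $\zeta$. Their exponents lie in $\{-1,0,1\}$ for $A_0$, in $\{1,2\}$ for $A_+$, and in $\{-2,-1\}$ for $A_-$.

Expand a product of $N$ such expressions. Consider a term with $N_0,N_+,N_-$ factors of the three kinds, and put $w=N_+-N_-$. This term carries the factor $\xi^we^{\mathrm iw\vartheta}$, so averaging over $\xi$ removes it unless $w$ is even. If $w>0$, every exponent of $\zeta$ in the term is at least
$$N_+-2N_--N_0=2w-N+N_-\ge2w-N .$$
Averaging over $\zeta$ therefore removes it unless $N\ge2w$. The case $w<0$ follows by conjugation.

Only the frequencies $w=2r$ with $|r|\le N/4$ remain. Each $\ell_r^N$ is a Fourier coefficient of a function bounded by $4^{-N}$, so it obeys the same bound. ∎

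**Proof of Theorem 5.1.** Draw $j$ uniformly from $\{0,\dots,k'-1\}$. Give the expert a single initial state that is $(\varepsilon+\pi j/k')$-active, with uniform $\zeta$ and $\xi$. Lemma 5.1 applies to this expert. By Lemma 5.2, the law of its data is
$$\sum_{|r|\le n/4}\ell_r^n\,e^{2\mathrm ir\varepsilon}\,\frac1{k'}\sum_{j=0}^{k'-1}e^{2\pi\mathrm irj/k'}=\ell_0^n,$$
because $|r|<k\le k'$. ∎

For the remaining proofs, let $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard facts that $\mathrm{TV}\le h$, that $h^2\le\chi^2$, and that $h^2$ is subadditive over products and does not increase under Markov kernels (see, e.g., Tsybakov, 2009). Set $\eta=1/(32k)$.

**Lemma A.3.** *For each $\vartheta$, there is a distribution $\mathcal P_\vartheta$ over experts that are optimal for $\omega(\vartheta)$ and $(2^{-13}/q)$-informative with probability at least $1-\eta$, with the following properties. Let $R_\vartheta$ be the resulting law of $n$ trajectories, and let $\bar R_\varepsilon=\frac1k\sum_{j=0}^{k-1}R_{\varepsilon+\pi j/k}$. Then:*

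*(a) $h^2(R_{\vartheta+\varepsilon},R_\vartheta)\le C\varepsilon^2\rho$ for all $\vartheta,\varepsilon$;*

*(b) if $\rho\le1$, then $h^2(\bar R_\varepsilon,\bar R_0)\le C\varepsilon^2\rho^k$.*

*Proof.* If $n>S$, then $\rho=n>1$, and only (a) is needed. Use one active initial state with $\zeta=\xi=1$. The law (3) is bounded below and Lipschitz in $\vartheta$, so each trajectory contributes at most $C\varepsilon^2$ to $h^2$.

From now on, let $\tau=n/S\le1$, so that $\rho=S\tau^7$.

*Step 1: the prior.* Generate the $S$ initial states independently. With probability $\kappa=\eta\tau/4$, a state is blank and has weight $w_s=1$. Otherwise it is $\vartheta$-active, with its own uniform $\zeta$ and $\xi$, and has weight $w_s=\tau$. The initial distribution is proportional to the weights.

Consider an auxiliary experiment in which state $s$ independently produces $N_s\sim\operatorname{Poi}(4w_s)$ pairs $(a,g)$. Since $\sum_sw_s\ge n$, Chebyshev's inequality shows that the event $\mathcal E=\{\sum_sN_s\ge n\}$ has probability at least $1/2$. This probability does not depend on $\vartheta$. We define $\mathcal P_\vartheta$ as the conditional law of the expert given $\mathcal E$.

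If at most $n/2$ states are blank, the active states have total weight at least $\tau S/2=n/2$. The expert is then informative, by Lemma 5.1. By Markov's inequality, more than $n/2$ states are blank with probability at most $\eta/2$, and hence at most $\eta$ after conditioning on $\mathcal E$.

*Step 2: reduction to independent states.* Given the expert and the total count, a uniformly random ordering of all the triples $(s,a,g)$ is an i.i.d. sample from that expert. Consider the kernel that outputs the first $n$ triples on $\mathcal E$, and a failure symbol otherwise. Conditionally on $\mathcal E$, its output has law $R_\vartheta$.

Since $\Pr(\mathcal E)\ge1/2$ is constant in $\vartheta$, the squared Hellinger distances in (a) and (b) are at most twice those of the auxiliary experiment. In that experiment the data have law $Q_\vartheta^{\otimes S}$, where, for a list $x$ of $N$ pairs,
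$$Q_\vartheta(N,x)=\kappa\,e^{-4}\frac{4^N}{N!}8^{-N}+(1-\kappa)\,e^{-4\tau}\frac{(4\tau)^N}{N!}L_\vartheta^N(x).\tag{7}$$

*Step 3: size of the harmonics.* Write $Q_\vartheta=\sum_re^{2\mathrm ir\vartheta}q_r$. By Lemma 5.2, for $r\ne0$ the function $q_r$ is supported on $N\ge4|r|$, and $|q_r(N,x)|\le\tau^N/N!$.

There are $8^N$ lists of length $N$. Bounding $Q_\vartheta$ below by the first term of (7), we get, for every $\vartheta$ and $r\neq0$,
$$\sum_{N,x}\frac{|q_r(N,x)|^2}{Q_\vartheta(N,x)}\le\frac{e^4}\kappa\sum_{N\ge4|r|}\frac{(16\tau^2)^N}{N!}\le c_r^2\,\tau^{8|r|-1},\qquad c_r^2:=\frac{4e^{20}}\eta\,\frac{16^{4|r|}}{(4|r|)!}.\tag{8}$$
Set $c_0=\sum_{r\ne0}c_r$ and $A=\sum_r(1+|r|)c_r$. The constant $A$ is finite and depends only on $k$.

By (8), the triangle inequality and $|e^{2\mathrm ir\varepsilon}-1|\le2|r\varepsilon|$,
$$\chi^2(Q_{\vartheta+\varepsilon}\,\|\,Q_\vartheta)\le4A^2\varepsilon^2\tau^7 .$$
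Summing over the $S$ states proves (a).

*Step 4: cancellation in the mixture.* Let $\rho\le1$. Norms are now taken in $L^2(Q_0)$ and its tensor powers. Put $F_r=q_r/Q_0$ for $r\ne0$, and $F_0=-\sum_{r\ne0}F_r$. Then
$$D_\vartheta:=Q_\vartheta/Q_0-1=\sum_re^{2\mathrm ir\vartheta}F_r .$$
For $r\neq0$, we have $S\tau^{8|r|-1}\le(S\tau^7)^{|r|}=\rho^{|r|}$. Together with (8) and $\rho\le1$, this gives
$$\|F_r\|\le c_r\,\rho^{|r|/2}S^{-1/2}\qquad\text{for all }r\in\mathbb Z.\tag{9}$$

Let $\bar Q_\varepsilon=\frac1k\sum_jQ_{\varepsilon+\pi j/k}^{\otimes S}$, and note that $\bar Q_0\ge Q_0^{\otimes S}/k$. Expand each product $\prod_s(1+D_\vartheta(N_s,x_s))$ over subsets of states. Every $D_\vartheta$ has mean zero under $Q_0$, so terms belonging to different subsets are orthogonal. Hence
$$\chi^2(\bar Q_\varepsilon\,\|\,\bar Q_0)\le k\sum_{t=1}^S\binom St\|W_t\|^2,\qquad W_t=\frac1k\sum_{j=0}^{k-1}\big(D_{\varepsilon+\pi j/k}^{\otimes t}-D_{\pi j/k}^{\otimes t}\big).$$

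Averaging over $j$ retains only total frequencies divisible by $k$, and taking the difference removes frequency zero. Thus
$$W_t=\sum_{r_1+\dots+r_t\in k\mathbb Z\setminus\{0\}}\big(e^{2\mathrm i\varepsilon(r_1+\dots+r_t)}-1\big)\,F_{r_1}\otimes\dots\otimes F_{r_t}.$$
Every term satisfies $\sum_l|r_l|\ge k$ and $|\sum_lr_l|\le\prod_l(1+|r_l|)$. By (9) and $\rho\le1$,
$$\|W_t\|\le2|\varepsilon|\,\rho^{k/2}\,(A/\sqrt S)^t .$$
Consequently,
$$\chi^2(\bar Q_\varepsilon\,\|\,\bar Q_0)\le4k\,\varepsilon^2\rho^k\,(1+A^2/S)^S\le4k\,e^{A^2}\varepsilon^2\rho^k,$$
which proves (b). ∎

**Proof of Theorem 5.2.** For $0\le\varepsilon\le\pi/(2k)$, the tuple $\Omega_{k,\varepsilon}$ is $\Delta$-separated, and $\operatorname{dist}(\Omega_{k,0},\Omega_{k,\varepsilon})=\sin\varepsilon$.

Suppose that we have two priors over populations, with these two tuples of intentions. Suppose that each gives probability at least $7/8$ to $\mathcal C_k(\lambda,\Delta,\alpha)$, and that their data laws are within total variation $1/4$. For any estimator, the probabilities of an error of at least $\frac12\sin\varepsilon$ under the two priors sum to at least $3/4$. Under one of the priors, such an error therefore occurs together with membership in the class with probability at least $1/4$. It follows that
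$$\sup_{\mathcal C_k(\lambda,\Delta,\alpha)}\mathbb E\big[\operatorname{dist}(\widehat\Omega,\Omega)^2\big]\ge\tfrac1{16}\sin^2\varepsilon.\tag{10}$$
We use two constructions, both involving only optimal experts.

*Fixed labels.* Distribute the labels as evenly as possible, so that each occurs at least $m/(2k)$ times. Draw the experts independently, using $\mathcal P_{\varepsilon+\pi j/k}$ for label $j$. By Markov's inequality, more than half of some group is uninformative with probability at most $2k\eta=1/16$. Outside this event, the population belongs to the class.

By Lemma A.3(a), the data laws at $0$ and $\varepsilon$ have squared Hellinger distance at most $Cm\varepsilon^2\rho$. Taking $\varepsilon=c\min\{1,(m\rho)^{-1/2}\}$ in (10) gives a lower bound of order $\min\{1,1/(m\rho)\}$.

This proves the theorem when $n\ge4k$ and $\rho\ge1$. If $\rho<1$ or $n<4k$, then $\rho<4k$, so the same bound is of order one whenever $m<64k^2$.

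*Random labels.* It remains to treat $m\ge64k^2$, with $\rho<1$ or $n<4k$. Draw the labels independently and uniformly. By Chebyshev's inequality, some label occurs fewer than $m/(2k)$ times with probability at most $4k^2/m\le1/16$. Combined with the preceding estimate, the population belongs to the class with probability at least $7/8$.

If $n<4k$, draw the experts as in Theorem 5.1. The data laws then coincide, and we take $\varepsilon=\pi/(2k)$.

If $\rho<1$, draw them as in Lemma A.3. The data law is $\bar R_\varepsilon^{\otimes m}$, whose squared Hellinger distance from $\bar R_0^{\otimes m}$ is at most $Cm\varepsilon^2\rho^k$. Taking $\varepsilon=c\min\{1,(m\rho^k)^{-1/2}\}$ in (10) completes the proof. ∎

**Proof of Theorem 5.3.** Use the random-label prior with $\varepsilon=0$ and the distributions of Lemma A.3. The data of the other experts are independent of the label and data of expert $i$. By Lemma A.3(a), $\mathrm{TV}(R_{\pi j/k},R_0)\le C\sqrt\rho$ for every $j$. Every rule therefore labels expert $i$ correctly with probability at most $1/k+C\sqrt\rho$.

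The probability that expert $i$ is mislabelled and informative, and that the population belongs to the class, is then at least
$$1-\tfrac1k-C\sqrt\rho-\eta-\tfrac18 .$$
For $k\ge2$ and $\rho$ small enough, this exceeds $1/4$. Averaging over $i$ and bounding the prior average by a supremum proves the claim. ∎

## B Computational Cost

We assume that features and statistics are stored with the trajectories and that visits are grouped by hashing. The matrices $X$ then take $O(mnH(p+q^2))$ operations, and the preconditioning takes $O(mkq^3)$. Forming $\widehat K$ and computing $\hat f$ take $O(mq^{2k}+q^{3k})$ operations, up to factors depending on $k$.

Step 4 is a nonconvex problem in $kq$ variables, whose size does not depend on $m$, $n$ or $S$. Solving it within a constant factor changes only the constant in Theorem 4.1. For fixed $k$ and $q$, the part of the algorithm that grows with the data therefore runs in linear time.
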